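# A Cycle-Free Proof of the Absorbing Markov Chain Formula for Age of Information in Discrete-Time Dual-Queue Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng, Akar, Chen and Motani expressed the age of information (AoI) distribution of a discrete-time dual-queue (DTDQ) system through an absorbing Markov chain (AMC). Their system has discrete phase-type service times, a freezing period of $k\ge1$ slots and a fixed server priority. Their proof averages over the cycles of the AoI process. We prove the same formula without cycles, by computing the probability of a given age in a single slot. The Markov property then replaces the ergodic or Palm inversion step that the cycle argument needs, and the normalizing factor turns out to be the packet generation rate. The formula holds as a Cesàro limit for every initial distribution, and as an ordinary limit whenever that limit exists. When the system can reach only one closed class of states, we also recover the peak AoI distribution.

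**Index Terms.** Age of information, absorbing Markov chain, dual-queue system, phase-type distribution.

## I. Introduction

A monitor that tracks a physical process needs recent samples, and a second transmission channel is one way to supply them. The benefit is usually measured by the age of information (AoI), which is the age of the newest sample at the monitor [1], or by the peak AoI (PAoI) [2]. Exact analysis is harder with two channels, because packets can overtake one another.

The standard route to an AoI distribution cuts the sample path into cycles at the receptions that refresh the monitor, and then converts averages over cycles into averages over time. The conversion is carried out by sample-path arguments in [3] and by Palm inversion in [4], [5]. Akar and Gamgam [6] introduced the absorbing Markov chain (AMC) method, which describes a cycle by following a tagged packet. The method has since been applied to two servers in continuous time [7] and to age-dependent server selection [8].

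Feng, Akar, Chen and Motani [9] applied it to the discrete-time dual-queue (DTDQ) system with freezing. Their Theorem 1 states that the probability of age $h$ is proportional to the probability that the AMC occupies a certain set at step $h$. The printed proof is brief. It matches each AoI cycle with a successful run of the AMC and infers proportionality, which leaves two steps implicit. First, the law of a typical cycle must be identified with that of the AMC conditioned on success. Second, cycles, which are dependent in general, must be related to the age at a fixed time. For the Erlang loss system, Akar and Ulukus [10, Lemma 1] make this reasoning precise by Palm inversion.

In this paper, both steps are removed by indexing the runs of the AMC by slots. An age of $h$ in slot $t$ can come only from a packet generated in slot $t-h$. That slot is deterministic, so the Markov property applies directly.

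The formula, the AMC and the interpretation of its states are due to [6], [9]. Sorting packets into those older and newer than the tagged one also appears in [7], [10]. Working at a fixed time is an old idea, used for example to find the time since the last renewal [11]. For the AoI, the equivalence between a large age and the absence of a recently generated delivery is used in [12, Theorem 1] and [13, Eq. (20)], and we use it for normalization. Our contributions are the following.

1. We prove [9, Theorem 1] from one fixed-time identity and one tail bound. The proof uses no cycles, no conditioning on success, no ergodic theorem and no Palm calculus. It does not use the individual entries of the transition tables either.
2. We cover all phase-type service times, all $k\ge1$, both priorities and all initial distributions. The steady state is defined by a Cesàro limit, which always exists and agrees with the ordinary limit of [9] whenever the latter exists.
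3. We identify the proportionality factor as the packet generation rate.

Section II fixes the model and Section III defines the AMC. Section IV contains the proof and a corollary on the PAoI. Section V gives examples, and Section VI concludes.

## II. System Model and Preliminaries

The model is that of [9]. There are two non-preemptive servers $S_1$ and $S_2$, one of which has priority, and an integer freezing parameter $k\ge1$. The service time $T_m$ of $S_m$ has a discrete phase-type (DPH) distribution. It has transient phases $1,\dots,N_m$, initial probability vector $\boldsymbol\alpha^{(m)}$, phase transition matrix $\boldsymbol B^{(m)}$ and completion vector $\boldsymbol b^{(m)}=(\boldsymbol I-\boldsymbol B^{(m)})\boldsymbol 1$. In particular, service ends in finite time almost surely from every phase.

The state in slot $t$ is $W_t=(i,j,l)$. Here $i$ and $j$ are the phases of the two servers, with $0$ meaning idle, and $l\in\{0,\dots,k-1\}$ is the freezing clock. The system passes from slot $t-1$ to slot $t$ by the following *slot rule*, in which every draw uses fresh independent randomness.

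1. Each busy server $S_m$ either moves to its next phase according to $\boldsymbol B^{(m)}$ or completes according to $\boldsymbol b^{(m)}$. On completion it becomes idle, and its packet is received in slot $t$.
2. If $l=k-1$ and some server is now idle, one packet with timestamp $t$ is generated and $l$ is reset to $0$. The packet goes to the idle server, or to the priority server if both are idle. Its phase is drawn from that server's $\boldsymbol\alpha^{(m)}$. If no packet is generated, $l$ becomes $\min(l+1,k-1)$.

Thus $\{W_t\}$ is a finite Markov chain. Let $\boldsymbol P$ be its transition matrix and $\boldsymbol p_t$ the distribution of $W_t$, with $\boldsymbol p_0$ arbitrary. In slot $0$ the monitor holds a packet, and all timestamps present are integers not exceeding $0$. The AoI $\Delta(t)$ is $t$ minus the largest timestamp received by slot $t$. Since service takes at least one slot, $\Delta(t)\ge1$ for $t\ge1$.

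In [9], the steady-state probability mass function (PMF) of the AoI is $\lim_t\Pr(\Delta(t)=h)$. This limit can fail to exist for deterministic service times (Section V-B). We therefore use the Cesàro limit

$$\operatorname*{Clim}_t x_t=\lim_{K\to\infty}\frac1K\sum_{t=0}^{K-1}x_t ,$$

which is unaffected by shifts of $t$ and equals the ordinary limit when that exists. Define

$$u_\Delta(h)=\operatorname*{Clim}_t\Pr(\Delta(t)=h),\qquad \boldsymbol\pi=\operatorname*{Clim}_t\boldsymbol p_t . \tag{1}$$

The existence of $u_\Delta$ is part of Theorem 1. The existence of $\boldsymbol\pi$ is standard, and we recall why. The averages $K^{-1}\sum_{t<K}\boldsymbol P^t$ are bounded, and each limit point $\boldsymbol L$ satisfies $\boldsymbol{LP}=\boldsymbol{PL}=\boldsymbol L$ because $(\boldsymbol P^K-\boldsymbol I)/K\to\boldsymbol 0$. Any two limit points therefore satisfy $\boldsymbol L=\boldsymbol{LL}'=\boldsymbol L'$.

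Hence $\boldsymbol\pi=\boldsymbol p_0\boldsymbol L$ exists and is stationary. If $\{W_t\}$ has several stationary distributions, each of them is covered by taking it as $\boldsymbol p_0$.

## III. Discrete-Time AMC Construction by Packet Labels

Suppose that a packet $P^*$ is generated in slot $s\ge1$. Give it the label $*$. Give the label o (old) to the packet on the other server, if there is one, and the label n (new) to every packet generated after slot $s$.

Let $Y^s_h$ be the state $W_{s+h}$ together with the labels of the packets in service. The process is *absorbed as soon as a new packet is received*. Labels stay with their packets and every arriving packet is new, so the slot rule makes $Y^s_0,Y^s_1,\dots$ a Markov chain. Let $\boldsymbol A$ be its transition matrix on the non-absorbing states. This matrix does not depend on $s$.

Let $\mathcal C$ be the set of non-absorbing states with no label $*$, and let $\boldsymbol v$ be its indicator column vector. By construction,

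$$Y^s_h\in\mathcal C\iff\text{by slot } s+h,\ P^*\text{ has been received and no newer packet has.} \tag{2}$$

For the initial vector, define a matrix $\boldsymbol R$, also independent of $s$, by

$$\boldsymbol R_{wy}=\Pr\left(\text{a packet is generated in slot } s\text{ and }Y^s_0=y\mid W_{s-1}=w\right),$$

and put

$$\lambda=\boldsymbol{\pi R1},\qquad \boldsymbol\sigma=\boldsymbol{\pi R}/\lambda . \tag{3}$$

Thus $\lambda$ is the long-run expected number of packets generated per slot. We show below that it is positive. Write $\{Y_h\}$ for the AMC started from $\boldsymbol\sigma$.

The proof of Theorem 1 needs only these definitions. The rest of this section identifies them with those of [9]. Each server is idle or carries one of three labels, and the pairs $(*,*)$ and (o, o) cannot occur. The remaining fourteen pairs are the fourteen classes of [9, Table I], numbered as in Table I below.

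**Table I. Class numbers of [9] in terms of labels**

| | $S_2$ idle | $S_2$: o | $S_2$: $*$ | $S_2$: n |
|---|:-:|:-:|:-:|:-:|
| $S_1$ idle | 7 | 10 | 6 | 14 |
| $S_1$: o | 9 | – | 4 | 12 |
| $S_1$: $*$ | 5 | 1 | – | 2 |
| $S_1$: n | 13 | 11 | 3 | 8 |

The set $\mathcal C$ consists of classes 7–14. In class 8 both servers stay busy until absorption, so the clock plays no role and is omitted there, as in [9]. Absorption from $\mathcal C$ is called state 15, and absorption from classes 1–6 is called state 16.

Writing out the slot rule class by class gives the transition probabilities of [9, Table II], and doing so without labels gives [9, Table IV].¹ The entries of $\boldsymbol{\pi R}$ are the weights $q$ of [9, Eqs. (8)–(11)] for the chosen priority, from which $\boldsymbol\sigma$ is obtained there by scaling. So $\boldsymbol A$, $\boldsymbol\sigma$ and $\boldsymbol v$ are the objects of [9].

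¹ Three printed entries refer to the phase of an idle server and are misprints. In Table II of [9], the $S_2$-priority entries of classes 7 and 10 should be $\boldsymbol\alpha^{(2)}_{j'}$ and $\boldsymbol b^{(2)}_j\boldsymbol\alpha^{(2)}_{j'}$. In Table IV, the first entry for $(4,i,j,l)_{\rm R}$ should not contain $\boldsymbol\alpha^{(1)}_{i'}$.

## IV. Exact Distributions of AoI and PAoI

**Theorem 1** (cf. [9, Theorem 1]). *Consider the DTDQ system with any DPH service times, any $k\ge1$, either priority and any initial distribution. Then $\lambda>0$, the matrix $\boldsymbol I-\boldsymbol A$ is invertible, and the Cesàro limits $u_\Delta(h)$, $h\ge1$, exist and form a PMF. It is given by*

$$u_\Delta(h)=\lambda\Pr(Y_h\in\mathcal C)=\frac{\boldsymbol\sigma\boldsymbol A^h\boldsymbol v}{\boldsymbol\sigma\boldsymbol A(\boldsymbol I-\boldsymbol A)^{-1}\boldsymbol v}. \tag{4}$$

*The ordinary limit $\lim_t\Pr(\Delta(t)=h)$ has this value whenever it exists, and it exists whenever $\boldsymbol p_t$ converges.*

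*Proof.* Fix $s,h\ge1$. The event $\Delta(s+h)=h$ says that the largest timestamp received by slot $s+h$ is $s$. By (2), it occurs exactly when a packet is generated in slot $s$ and $Y^s_h\in\mathcal C$. The Markov property gives

$$\Pr(\Delta(s+h)=h)=\boldsymbol p_{s-1}\boldsymbol R\boldsymbol A^h\boldsymbol v . \tag{5}$$

Only $\boldsymbol p_{s-1}$ depends on $s$ on the right. Taking the Cesàro limit in $s$, or the ordinary limit if $\boldsymbol p_t$ converges, we obtain

$$u_\Delta(h)=\boldsymbol{\pi R}\boldsymbol A^h\boldsymbol v . \tag{6}$$

It remains to normalize. Let

$$\varepsilon_H=\max_w\Pr\left(\text{no packet generated after slot } s\text{ is received by slot } s+H\mid W_s=w\right),$$

which does not depend on $s$. From each of the finitely many states $w$, almost surely the freeze ends, a server becomes idle, and the packet then generated is received. Hence $\varepsilon_H\to0$.

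The event in this definition is $\{\Delta(s+H)\ge H\}$. Taking Cesàro limits in $s$ gives $1-\varepsilon_H\le\sum_{h=1}^{H-1}u_\Delta(h)\le1$, so $u_\Delta$ sums to one. By (6), $\boldsymbol{\pi R}\ne\boldsymbol 0$. Thus $\lambda>0$ and $u_\Delta(h)=\lambda\boldsymbol\sigma\boldsymbol A^h\boldsymbol v=\lambda\Pr(Y_h\in\mathcal C)$.

The AMC survives $H$ steps only if no packet generated during those steps is received. Every row sum of $\boldsymbol A^H$ is therefore at most $\varepsilon_H$. Hence $\boldsymbol A^H\to\boldsymbol 0$, the matrix $\boldsymbol I-\boldsymbol A$ is invertible, and

$$1=\lambda\sum_{h\ge1}\boldsymbol\sigma\boldsymbol A^h\boldsymbol v=\lambda\,\boldsymbol\sigma\boldsymbol A(\boldsymbol I-\boldsymbol A)^{-1}\boldsymbol v . \tag{7}$$

Solving for $\lambda$ gives (4). ∎

In [9] it is taken for granted that the limit is a PMF and that the non-absorbing states are transient. The bound $\varepsilon_H$ serves only to prove these two facts. If they are assumed, the whole proof is (5), (6) and (7).

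Summing (4) against $h$ and $h^2$ gives the moments of [9] in the form

$$\mathbb E[\Delta]=\lambda\boldsymbol\sigma\boldsymbol A(\boldsymbol I-\boldsymbol A)^{-2}\boldsymbol v,\qquad \mathbb E[\Delta^2]=\lambda\boldsymbol\sigma\boldsymbol A(\boldsymbol I+\boldsymbol A)(\boldsymbol I-\boldsymbol A)^{-3}\boldsymbol v,$$

where $\Delta$ has PMF $u_\Delta$.

The same reasoning yields the PAoI formula [9, Eq. (27)], which is not part of Theorem 1. Call slot $t$ a *peak*, of height $\Delta(t)$, if the largest received timestamp increases in slot $t+1$. Let $\Phi_n$ be the height of the $n$th peak, and let $\boldsymbol c_s$ be the vector of one-step probabilities of entering state 15 (the subscript stands for success).

Since peaks are counted along the sample path, we now use the strong law for finite Markov chains. If such a chain can reach only one closed class, the time average of any function of its state converges almost surely to a constant. This is [14, Theorem 1.10.2], applied after entry into that class.

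**Corollary 1.** *Suppose in addition that $\{W_t\}$ can reach only one closed communicating class from its initial distribution. Then, almost surely, the fraction of slots with age $h$ tends to $u_\Delta(h)$, and the fraction of $\Phi_1,\dots,\Phi_n$ equal to $h$ tends to*

$$u_\Phi(h)=\frac{\boldsymbol\sigma\boldsymbol A^h\boldsymbol c_s}{\boldsymbol\sigma\boldsymbol A(\boldsymbol I-\boldsymbol A)^{-1}\boldsymbol c_s}. \tag{8}$$

*Moreover, $\operatorname{Clim}_n\Pr(\Phi_n=h)=u_\Phi(h)$.*

*Proof.* Slot $t+h$ is a peak of height $h$ exactly when a packet is generated in slot $t$, $Y^t_h\in\mathcal C$ and $Y^t_{h+1}=15$. As in (5), this has probability $\boldsymbol p_{t-1}\boldsymbol R\boldsymbol A^h\boldsymbol c_s$.

Both this event and $\{\Delta(t+h)=h\}$ are determined by the record consisting of $W_{t-1}$ and the outcomes of the next $h+2$ applications of the slot rule. These records form a finite Markov chain. It can reach only one closed class, because a fixed possible record beginning in the closed class of $\{W_t\}$ is accessible from every reachable record. By the strong law, the frequencies of the two events converge almost surely to constants. By bounded convergence, the constants are $\lambda\boldsymbol\sigma\boldsymbol A^h\boldsymbol c_s$ and $u_\Delta(h)$.

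Slots with age at least $H$ consequently have limiting frequency at most $\varepsilon_H$, and they include all peaks of height at least $H$. We may therefore sum over $h$, and peaks have frequency $\lambda\boldsymbol\sigma\boldsymbol A(\boldsymbol I-\boldsymbol A)^{-1}\boldsymbol c_s$. This is positive, since the AMC visits $\mathcal C$ with positive probability and then must leave it through state 15. Dividing the frequencies gives (8), and bounded convergence gives the last claim. ∎

## V. Numerical Examples

### A. A Check of the Normalization

Let $k=1$, let $S_1$ have priority, and let both service times be geometric with parameter $1/2$. Then $\boldsymbol\pi$ gives mass $2/3$ to $(1,1,0)$ and $1/3$ to $(1,0,0)$. The nonzero entries of $\boldsymbol{\pi R}$ are $1/6$, $1/3$ and $1/3$, in classes 1, 4 and 5. Thus $\lambda=5/6$.

Solving $\boldsymbol x=\boldsymbol v+\boldsymbol{Ax}$ by back substitution gives

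$$x_8=\tfrac43,\quad x_{13}=\tfrac53,\quad x_{11}=x_{12}=\tfrac{16}9,\quad x_2=x_3=\tfrac49,\quad x_1=x_4=\tfrac{35}{27},\quad x_5=\tfrac{19}{18}.$$

Since $\boldsymbol{\sigma v}=0$, the denominator in (4) is $\boldsymbol{\sigma x}=\frac35\cdot\frac{35}{27}+\frac25\cdot\frac{19}{18}=\frac65$. This equals $1/\lambda$, as (7) requires.

### B. Deterministic Service Times

Let $T_1=T_2=1$ and $k=2$, and start from a fixed state. The age eventually alternates between 1 and 2, so $\Pr(\Delta(t)=1)$ has no ordinary limit. Here $\lambda=1/2$, and $Y_h\in\mathcal C$ exactly for $h=1,2$. Formula (4) gives the Cesàro values $u_\Delta(1)=u_\Delta(2)=1/2$.

Next, let $T_1=T_2=4$ and $k=1$, and let the servers start their packets $d\in\{1,2\}$ slots apart. This offset persists, and $\lambda=1/2$. The gap $g$ from the tagged packet to the next one is $d$ or $4-d$ with equal probability, and $Y_h\in\mathcal C$ exactly for $4\le h<4+g$. By (4), the ages $4,5,6$ have probabilities $(\frac12,\frac14,\frac14)$ if $d=1$ and $(\frac12,\frac12,0)$ if $d=2$. The steady state can thus depend on the initial state, and (1) selects the appropriate $\boldsymbol\pi$.

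## VI. Conclusions

The AMC formula of Feng, Akar, Chen and Motani is the limit of the exact finite-time identity (5). That identity follows from the Markov property in the one slot where the monitor's current packet must have been generated. No averaging over AoI cycles is needed, and the proportionality factor is the packet generation rate. With Cesàro limits, the same proof covers periodic and reducible instances of the DTDQ system.
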